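# One Confounder for All Treatments: Simultaneous Sharpness in Generalized Causal Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal sensitivity analysis bounds causal queries when some confounders are unobserved. Frauen et al. (2024) proved that a two-stage procedure suffices for every transformation-invariant generalized treatment sensitivity model (GTSM), but only for one covariate value and one treatment at a time. This leaves open whether the resulting bounds on dose-response curves, contrasts and policy values are sharp. We prove a simultaneous version of their theorem. (i) For continuous treatments, every measurable family of two-stage solutions is realized *exactly* by one member of the model, with a scalar confounder. (ii) For discrete or mixed treatments, it is realized up to total variation errors whose *sum over all treatments* is at most 1. The bound improves to $(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$ if each likelihood ratio varies by at most a factor $\Lambda$. (iii) This constant is optimal for every $\Lambda$, and exactness can fail for every non-degenerate treatment distribution that has an atom.

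## 1 Introduction

Observational data do not identify causal effects under unobserved confounding. Sensitivity analysis therefore limits the strength of confounding and reports the effects that remain possible. Frauen et al. (2024) unified many such limits as GTSMs, which include the marginal sensitivity model (MSM; Tan, 2006), $f$-sensitivity models (Jin et al., 2022) and Rosenbaum's model (Rosenbaum, 1987). Their main theorem shows that, for a fixed covariate value $x$ and treatment $a$, nothing is lost by first fitting the observed outcome distribution and then shifting a latent distribution.

Most causal questions, however, involve many treatments at once. The two-stage procedure selects a separate worst-case confounder for each treatment, whereas the data were generated with a single one. Combining the separate bounds is valid, but nothing guarantees that the result is close to attainable.

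We close this gap with a third stage that glues the separate solutions into one full distribution. The only obstruction is that the treatment probabilities of each unit must sum to one. We show that this can always be arranged while disturbing, for each unit, at most one treatment, and none if the treatment is continuous.

Our **contributions** are: (1) For continuous treatments, we determine the identified set of the entire map $(x,a)\mapsto\mathbb P(Y(a)\mid x)$ under every transformation-invariant GTSM. (2) For arbitrary treatments, we bound the total error of the two-stage solutions by a constant that does not depend on the number of treatments or on the propensity scores. (3) We prove that this constant is optimal. We need neither convexity of the model nor an invertible outcome map, so outcomes may be discrete, mixed or multivariate.

## 2 Related work

**Causal sensitivity analysis:** Dorn and Guo (2023) showed that the MSM bounds for the two arms of a binary treatment are attained together. Yadlowsky et al. (2022) obtained such a result for Rosenbaum's model under a symmetry condition. Jin et al. (2022, Remark 4) and Zhang and Zhao (2022) note that it may fail for average-case models. For continuous treatments, Jesson et al. (2022), Bonvini et al. (2022) and Frauen et al. (2023) derived MSM-type bounds by reweighting the outcome distribution at each $(x,a)$. Javurek et al. (2026) amortize the computation of GTSM bounds, again for one $(x,a)$ at a time. Dalal and Tchetgen Tchetgen (2025) constrain pairs of doses, which is a different kind of model.

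*Table 1: Guarantees on attaining sensitivity bounds.*

| Work | Sensitivity model | Treatment | Guarantee |
|---|---|---|---|
| Dorn and Guo (2023) | MSM | binary | both arms at once |
| Yadlowsky et al. (2022) | Rosenbaum | binary | both arms, under symmetry |
| Frauen et al. (2024) | GTSM | any | one $(x,a)$ at a time |
| This paper | GTSM | continuous | all $(x,a)$ at once, exactly |
| This paper | GTSM | any | all $(x,a)$ at once, with optimal worst-case error |

**Couplings with a constant sum:** Our gluing problem is a version of joint mixability (Wang and Wang, 2016). Random rotations are a known way to cancel individual risks in a continuum of agents (Feldman and Gilles, 1985; Alós-Ferrer, 1999). We apply one such rotation to each binary digit. For atoms, we combine the two-point decomposition used in Skorokhod embedding (Kallenberg, 2002) with the pivotal method of Deville and Tillé (1998). The conclusion that only one coordinate is exceptional is in the spirit of the Shapley–Folkman lemma (Starr, 1969; Aubin and Ekeland, 1976).

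## 3 Mathematical background

**Notation:** For a distribution $P$ and a Markov kernel $T$, we write $PT=\int T(\cdot\mid u)P(du)$. Kernels are Borel in all their arguments. We set $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$ and
$$\delta(\Lambda)=\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\quad(1\le\Lambda<\infty),\qquad \delta(\infty)=1 .$$

### 3.1 Problem setup

**Data generating process:** Covariates $X$, treatments $A$ and outcomes $Y$ take values in Borel subsets $\mathcal X,\mathcal A,\mathcal Y$ of Euclidean spaces. We fix kernels
$$\pi_x=\mathbb P_{\rm obs}(A\mid x),\qquad \mu_{x,a}=\mathbb P_{\rm obs}(Y\mid x,a),$$
and put $p_{x,a}=\pi_x(\{a\})$. We call $a$ an *atom* at $x$ if $p_{x,a}>0$. The treatment is *continuous* if there are no atoms.

A *full distribution* $\mathbb P$ consists of a standard Borel latent space and kernels $P_{x,a}=\mathbb P(U\mid x,a)$ and $\kappa_{x,a}(\cdot\mid u)=\mathbb P(Y\mid x,u,a)$. With $P_x=\int P_{x,a}\,\pi_x(da)$, we require
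$$P_{x,a}\ll P_x\quad\text{and}\quad P_{x,a}\kappa_{x,a}=\mu_{x,a}\qquad\text{for all }(x,a).$$
The first condition provides a full propensity score, and the second is compatibility with the data. Potential outcomes are drawn from $\kappa_{X,a}(\cdot\mid U)$ using noise independent of $(X,U,A)$, and $Y=Y(A)$. Thus consistency and latent unconfoundedness hold, and
$$\mathbb P(Y(a)\mid x)=P_x\kappa_{x,a}.$$

**Causal queries:** A pointwise query is $Q(x,a,\mathbb P)=\mathcal F(\mathbb P(Y(a)\mid x))$ for a real-valued functional $\mathcal F$. We are also interested in queries that depend on these distributions at many $(x,a)$.

### 3.2 Causal sensitivity analysis

**Definition 1** (after Frauen et al., 2024). *A GTSM $\mathcal M$ is the set of full distributions with $\mathcal D_{x,a}(P_x,P_{x,a})\le\Gamma$ for all $(x,a)$, for given functionals $\mathcal D_{x,a}$. It is transformation-invariant if $\mathcal D_{x,a}(PT,P'T)\le\mathcal D_{x,a}(P,P')$ for all $P,P'$ and all kernels $T$.*

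We assume $\mathcal M\neq\emptyset$ throughout. Frauen et al. state invariance for deterministic maps, but their proof also absorbs independent outcome noise into $U$. These two operations together give all kernels. The second cannot be dropped from their theorem: the constraint "$U$ takes at most two values" survives deterministic maps, yet it rules out writing a continuous outcome as a function of $U$.

**Standard models:** Suppose all $p_{x,a}<1$, and let $P_{x,\neg a}=(P_x-p_{x,a}P_{x,a})/(1-p_{x,a})$. The three standard models require $\Delta(P_{x,\neg a},P_{x,a})\le\Gamma$, where $\Delta(P',P)$ is

1. $\inf\{c\ge1: P/c\le P'\le cP\}$ for the MSM;
2. $\max\{D_f(P'\|P),D_f(P\|P')\}$ for $f$-sensitivity models, in the original form of Jin et al. (2022);
3. $\inf\{c_2/c_1: c_1>0,\ c_1P\le P'\le c_2P\}$ for Rosenbaum's model.

Each $\Delta$ is symmetric and does not increase under kernels. All three models are therefore transformation-invariant.

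**Task:** The sharp pointwise bounds $Q^+_{\mathcal M}(x,a)$ and $Q^-_{\mathcal M}(x,a)$ are the supremum and infimum of $Q(x,a,\mathbb P)$ over $\mathcal M$. We ask which families $\{\mathbb P(Y(a)\mid x)\}_{x,a}$ arise from a *single* $\mathbb P\in\mathcal M$.

## 4 The two-stage solutions

Fix $(x,a)$. Stage 1 of Frauen et al. writes $\mu_{x,a}$ as the image of a base distribution $P^*$ under an invertible map $f^*_{x,a}$. Stage 2 chooses a latent distribution $P\ge p_{x,a}P^*$ with $\mathcal D_{x,a}(P,P^*)\le\Gamma$. In our setting, also $P^*\ll P$. Applying invariance to $f^*_{x,a}$ and to its inverse shows that the outcome distributions reached in this way form the following set.

**Definition 2.** *The Stage 2 set is*
$$\mathcal S_{x,a}=\{\nu:\ \mu_{x,a}\ll\nu,\ \ \nu\ge p_{x,a}\mu_{x,a},\ \ \mathcal D_{x,a}(\nu,\mu_{x,a})\le\Gamma\}.$$
*A Stage 2 family is a kernel $\nu$ with $\nu_{x,a}\in\mathcal S_{x,a}$ for all $(x,a)$. The two-stage bounds $S^+(x,a)$ and $S^-(x,a)$ are the supremum and infimum of $\mathcal F$ over $\mathcal S_{x,a}$.*

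This definition makes sense even when no invertible $f^*_{x,a}$ is available.

**Lemma 1.** *Let $\mathcal M$ be transformation-invariant. Then $\mu$ is a Stage 2 family, and so is $\{\mathbb P(Y(a)\mid x)\}_{x,a}$ for every $\mathbb P\in\mathcal M$.*

The converse is the difficulty. Stage 2 checks only the constraint at $(x,a)$. Moreover, the fitted models for different $a$ cannot simply share their latent variable, because $P_{x,a}=P^*$ for all $a$ would mean that there is no confounding.

## 5 Simultaneous causal sensitivity analysis

We first describe the gluing stage (Sec. 5.1). We then state its guarantees (Sec. 5.2) and show that they are optimal (Sec. 5.3). Proofs are in Appendices A and B.

### 5.1 Gluing under a GTSM

**Motivation:** Fix a Stage 2 family $\nu$ and a jointly Borel, finite, nonnegative version of $r_{x,a}=d\mu_{x,a}/d\nu_{x,a}$. Suppose we draw $Y(a)\sim\nu_{x,a}$ for every $a$ and then assign treatment with weights $r_{x,a}(Y(a))\,\pi_x(da)$. This reproduces the data, provided that the weights have total mass one. We look for a coupling with this property, and we allow some outcomes to remain undecided when treatment is assigned.

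**Definition 3.** *A kernel $k_{x,a}(dy\mid u)$, $u\in[0,1]$, is balanced if, with $R_{x,a}(u)=\int r_{x,a}(y)\,k_{x,a}(dy\mid u)$,*

- (B1) $\int_0^1k_{x,a}(\cdot\mid u)\,du=\nu_{x,a}$ *for all $(x,a)$;*
- (B2) $\int R_{x,a}(u)\,\pi_x(da)=1$ *for every $x$ and almost every $u$.*

**Stage 3:** Given a balanced kernel, set
$$P_{x,a}(du)=R_{x,a}(u)\,du,\qquad \kappa_{x,a}(dy\mid u)=\frac{r_{x,a}(y)}{R_{x,a}(u)}\,k_{x,a}(dy\mid u),\tag{1}$$
with $\kappa=k$ where $R\in\{0,\infty\}$.

**Lemma 2.** *If $\mathcal M$ is transformation-invariant, Eq. (1) defines a member of $\mathcal M$ in which every $P_x$ is uniform on $[0,1]$.*

Wherever $k$ is a point mass, we have $\kappa=k$ and no error arises. The next lemma is our main tool.

**Lemma 3.** *There is a balanced kernel such that, for every $(x,u)$, the distribution $k_{x,a}(\cdot\mid u)$ is a point mass for all $a$ with at most one exception. An exception is always an atom at $x$.*

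### 5.2 Theoretical guarantees

Let $\Lambda_{x,a}\in[1,\infty]$ be the essential supremum of $r_{x,a}$ divided by its essential infimum, both under $\nu_{x,a}$.

**Theorem 1 (Simultaneous sufficiency).** *Let $\mathcal M$ be a transformation-invariant GTSM and $\nu$ any Stage 2 family. There is a single $\mathbb P\in\mathcal M$, with $U$ uniform on $[0,1]$ and independent of $X$, such that the following hold for every $x$.*

*(i) At every $a$ that is not an atom, $Y(a)=f_{x,a}(U)$ for a Borel map $f$, and*
$$\mathbb P(Y(a)\mid x)=\nu_{x,a}.$$

*(ii) There are numbers $\varepsilon_{x,a}\ge0$, indexed by the atoms, with $\sum_a\varepsilon_{x,a}\le1$ and $\mathrm{TV}(\mathbb P(Y(a)\mid x),\nu_{x,a})\le\varepsilon_{x,a}\,\delta(\Lambda_{x,a})$. In particular, if all $\Lambda_{x,a}\le\Lambda\le\infty$, then*
$$\sum_{a\in\mathcal A}\mathrm{TV}\big(\mathbb P(Y(a)\mid x),\,\nu_{x,a}\big)\ \le\ \delta(\Lambda)\ \le\ 1.\tag{2}$$

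*(iii) Suppose that every $\pi_x$ has a Lebesgue density, and that $\mu_{x,a}$ and $\nu_{x,a}$ are continuous in $a$ in total variation. Then $P_{x,a}$ is continuous in $a$ in total variation, and $f_{x,a}(U)$ is continuous in $a$ in probability.*

**Intuition:** The number $\delta(\Lambda)$ is the largest possible distance between two distributions whose likelihood ratio varies by a factor $\Lambda$. Ignoring confounding altogether could thus cost up to $K\delta(\Lambda)$ for $K$ treatments. Eq. (2) says that gluing costs at most what a single treatment could contribute. Part (iii) shows that exactness for continuous treatments does not come from altering the model on null sets of treatments.

We may take $\Lambda=\Gamma^2$ for the MSM and $\Lambda=\Gamma$ for Rosenbaum's model. The constants in Eq. (2) are then $(\Gamma-1)/(\Gamma+1)$ and $(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$.

Lemma 1 and Theorem 1(i) together give a complete identification result.

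**Corollary 1.** *For a continuous treatment and a transformation-invariant GTSM, the identified set of $(x,a)\mapsto\mathbb P(Y(a)\mid x)$ is exactly the set of Stage 2 families.*

**Averages and differences:** Let $w(dx,da)=\omega(dx)\,w_x(da)$ be a finite signed measure, where $\omega$ is a probability measure. Define
$$\Psi(\mathbb P)=\int Q(x,a,\mathbb P)\,dw,\qquad \Psi^+=\int S^+dw^+-\int S^-dw^-,$$
where $w^\pm$ are the positive and negative parts of $w$. This covers conditional and average contrasts, values of stochastic policies, and least-squares summaries of dose-response curves.

**Corollary 2.** *Let $\mathcal M$ be transformation-invariant. Suppose that $\mathcal F$ and $\{(x,a,\nu):\nu\in\mathcal S_{x,a}\}$ are Borel and that $S^\pm$ are $|w|$-integrable.*

*(i) For a continuous treatment, $\sup_{\mathcal M}\Psi=\Psi^+$.*

*(ii) For any treatment, suppose that $|\mathcal F(\nu)-\mathcal F(\nu')|\le\mathrm{TV}(\nu,\nu')$ and that every Stage 2 family has $\Lambda_{x,a}\le\Lambda\le\infty$. Then*
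$$0\le\Psi^+-\sup_{\mathcal M}\Psi\le\delta(\Lambda)\int\sup_{a:\,p_{x,a}>0}|w_x(\{a\})|\ \omega(dx),$$
*where an empty supremum is zero.*

Lower bounds follow by replacing $w$ with $-w$. Part (ii) is most useful when the query spreads its weight over many treatments. For queries that involve only a few, the standard models admit a complementary guarantee.

**Proposition 1.** *Let $\mathcal M$ be a standard model. Fix $x$, a nonempty finite set $H$ of atoms with $s=\pi_x(H)<1$, and $\nu_a\in\mathcal S_{x,a}$ for $a\in H$. Some $\mathbb P\in\mathcal M$ satisfies $\mathrm{TV}(\mathbb P(Y(a)\mid x),\nu_a)\le s-p_{x,a}$ for all $a\in H$.*

Taking $H=\{a\}$ shows that $S^\pm=Q^\pm_{\mathcal M}$ at atoms of the standard models, with the constraints at all other treatments enforced.

### 5.3 Optimality

One might hope to do better by starting from the sharp bounds $Q^\pm_{\mathcal M}$ instead of $S^\pm$. The next theorem rules this out. Its examples have a binary outcome, no covariates, and $Q(a,\mathbb P)=\mathbb E[Y(a)]$.

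**Theorem 2 (Optimality).**

*(i) Let $1<\Lambda<\infty$ and $K\ge2$. There are an observational distribution with $\mathcal A=\{0,\dots,K\}$ and a transformation-invariant GTSM with the following properties. For each $a\ge1$, the bound $Q^-_{\mathcal M}(a)$ is attained, and every member of $\mathcal S_a$ has $\Lambda_a\le\Lambda$. Yet every $\mathbb P\in\mathcal M$ satisfies*
$$\sum_{a=1}^K\big(\mathbb E[Y(a)]-Q^-_{\mathcal M}(a)\big)\ge\delta(\Lambda)-\frac1K .$$

*(ii) Let $\pi$ be any treatment distribution with an atom of mass in $(0,1)$, and let $\mathcal M$ be Rosenbaum's model with $\Gamma>1$. There are outcome distributions for which*
$$\inf_{\mathbb P\in\mathcal M}\int\mathbb E[Y(a)]\,\pi(da)>\int Q^-_{\mathcal M}(a)\,\pi(da).$$

In (i), take $\nu_0=\mu_0$ and let $\nu_a$ be the minimizer for $a\ge1$. Letting $K\to\infty$ shows that $\delta(\Lambda)$ in Eq. (2) cannot be reduced. Letting also $\Lambda\to\infty$ shows the same for the constant 1. By (ii), the absence of atoms is exactly the condition on a non-degenerate treatment distribution under which Corollary 1 holds for all models and outcomes.

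## 6 Examples

**(i) A continuous dose under the Kullback–Leibler model:** Let $f(t)=t\log t$ and $\mu_{x,a}=\mathcal N(m(x,a),\sigma^2(x,a))$. For $\nu\in\mathcal S_{x,a}$, the Donsker–Varadhan inequality gives $\lambda(\mathbb E_\nu Y-m)\le\Gamma+\lambda^2\sigma^2/2$ for all real $\lambda$. Hence $|\mathbb E_\nu Y-m|\le\sigma\sqrt{2\Gamma}$. A translation of $\mu_{x,a}$ by $t$ has divergence $t^2/(2\sigma^2)$ in both directions. By Corollary 1, the identified set of $(x,a)\mapsto\mathbb E[Y(a)\mid x]$ therefore consists of *all* Borel functions in the band $m\pm\sigma\sqrt{2\Gamma}$.

**(ii) Many discrete doses under the MSM:** Take $\Gamma=2$, an outcome in $[0,1]$, and an even number $K$ of doses. Compare the average response over the upper half of the doses with that over the lower half. The weights are $\pm2/K$. By Corollary 2, each two-stage bound is within $2/(3K)$ of the sharp bound, for every observational distribution.

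**Conclusion.** For continuous treatments, solving a GTSM separately at each $(x,a)$ loses no information about queries that combine the distributions $\mathbb P(Y(a)\mid x)$. With atoms, the total loss is at most what one treatment could contribute, and this is the best possible general guarantee.

## A Proofs

We suppress $x$ whenever it is fixed. In particular, $P$ stands for $P_x$.

### A.1 Proof of Lemma 1

Let $\mathbb P\in\mathcal M$. Then $P_a\ll P$, $P\ge p_aP_a$ and $\mathcal D_a(P,P_a)\le\Gamma$. All three properties survive when a kernel is applied to both measures. The kernel $\kappa_a$ maps $(P,P_a)$ to $(\mathbb P(Y(a)),\mu_a)$. The constant kernel $\mu_a$ maps it to $(\mu_a,\mu_a)$. ∎

### A.2 Proof of Lemma 2

By (B1), $\int R_a\,du=\int r_a\,d\nu_a=1$, so $P_a$ is a probability measure. By (B2) and Fubini's theorem, $P=\int P_a\,\pi(da)$ is uniform, and so $P_a\ll P$. Again by (B1),
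$$(P_a\kappa_a)(dy)=r_a(y)\int_0^1k_a(dy\mid u)\,du=\mu_a(dy).$$

It remains to check the sensitivity constraint at each $a$. Under the joint distribution $du\,k_a(dy\mid u)$, the marginal of $y$ is $\nu_a$. Let $T(du\mid y)$ be the conditional distribution of $u$ given $y$. Then $\nu_aT=P$, and for Borel $E$,
$$(\mu_aT)(E)=\int r_a(y)\,T(E\mid y)\,\nu_a(dy)=\int_ER_a(u)\,du=P_a(E).$$
Hence $\mathcal D_a(P,P_a)\le\mathcal D_a(\nu_a,\mu_a)\le\Gamma$. ∎

### A.3 Proof of Lemma 3

The idea is to reveal the outcomes gradually. The conditional expectation of each $r_a(Y(a))$ is then a martingale that starts at 1, and we choose its increments so that they cancel across treatments. Step 1 does this for the non-atoms, Step 2 for the atoms, and Step 3 combines the two. All randomness comes from countably many independent uniform variables, which we extract from the digits of $U$.

**Step 1: Non-atoms.** Let $\pi^c$ be the restriction of $\pi$ to the non-atoms. If every $\pi_x$ has a Lebesgue density, let $\ell:\mathcal A\to\mathbb R$ be the first coordinate. Otherwise, let $\ell$ be a Borel injection into $\mathbb R$. In both cases, the image of $\pi^c$ under $\ell$ has no atoms.

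Fix a Borel injection $\iota:\mathcal Y\to[0,1]$, and extend $\iota^{-1}$ by a constant outside the image. Let $G_a$ be the quantile function of $\iota(Y)$ under $\nu_a$. Then $h_a=\iota^{-1}\circ G_a$ maps the uniform distribution to $\nu_a$. The function $q_a=r_a\circ h_a$ is nonnegative and has integral 1.

For a binary word $b$, let $\bar q_a(b)$ be the average of $q_a$ over the dyadic interval with leading digits $b$. Let $\chi$ be the 1-periodic function equal to $-1$ on $[0,\frac12)$ and to $+1$ on $[\frac12,1)$. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[0,1)$.

We define digits $B_n(a)\in\{0,1\}$ recursively, for all non-atoms at once. Given the words $b(a)=B_1(a)\cdots B_{n-1}(a)$, set
$$\sigma_n(a)=\tfrac12\big(\bar q_a(b(a)1)-\bar q_a(b(a)0)\big),\qquad F_n(t)=\int_{\{\ell\le t\}}\sigma_n\,d\pi^c,\qquad c_n=F_n(\infty).$$
Put $\theta_n(a)=F_n(\ell(a))/c_n$ if $c_n\ne0$, and $\theta_n=0$ otherwise. Define $B_n(a)$ by
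$$2B_n(a)-1=\chi(\zeta_n+\theta_n(a)).$$

We claim that, for every value of $\zeta_n$,
$$\int(2B_n(a)-1)\,\sigma_n(a)\,\pi^c(da)=0.\tag{3}$$
If $c_n=0$, the integral is $\chi(\zeta_n)c_n=0$. Suppose $c_n\neq0$. Since $|\sigma_n|\le2^{n-1}$ and the image of $\pi^c$ has no atoms, $F_n$ is continuous and of bounded variation. The chain rule gives
$$\int\phi(F_n(t))\,dF_n(t)=\int_0^{c_n}\phi(z)\,dz$$
for continuous $\phi$. Both sides integrate $\phi$ against finite signed measures, so the identity extends to bounded Borel $\phi$. With $\phi(z)=\chi(\zeta_n+z/c_n)$, the left side is the integral in Eq. (3). The right side is $c_n\int_0^1\chi(\zeta_n+s)\,ds=0$. This proves the claim.

For fixed $a$, the phase $\theta_n(a)$ depends only on $\zeta_1,\dots,\zeta_{n-1}$. The digits $B_n(a)$, $n\ge1$, are therefore independent fair bits, and $V_a=\sum_n2^{-n}B_n(a)$ is uniform. Let $k_a(\cdot\mid U)$ be the point mass at $f_a(U):=h_a(V_a)$. Then (B1) holds at every non-atom, and $R_a=q_a(V_a)$.

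Put $M_n(a)=\bar q_a(B_1(a)\cdots B_n(a))$. Then $M_0=1$ and $M_n-M_{n-1}=(2B_n-1)\sigma_n$. By Eq. (3), $\int M_n\,d\pi^c=\pi^c(\mathcal A)$ for all $n$.

Dyadic averages converge in $L^1$, so $\mathbb E|M_n(a)-R_a|\to0$ for each $a$. These expectations are at most 2. Dominated convergence and Fubini's theorem give $\mathbb E\int|M_n(a)-R_a|\,\pi^c(da)\to0$. Hence
$$\int R_a\,\pi^c(da)=\pi^c(\mathcal A)\quad\text{almost surely}.\tag{4}$$

**Step 2: Atoms.** Enumerate the finitely or countably many atoms as $j=1,2,\dots$.

*Reduction to two points.* Let $\tau_j=\int(r_j-1)_+d\nu_j=\int(1-r_j)_+d\nu_j$. Define a measure $\Pi_j$ on pairs $(y^-,y^+)$ as the sum of two parts. The first is
$$\tau_j^{-1}\big(r_j(y^+)-r_j(y^-)\big)\,\mathbf 1\{r_j(y^-)<1<r_j(y^+)\}\ \nu_j(dy^-)\,\nu_j(dy^+),$$
which is omitted if $\tau_j=0$. Its mass is $\nu_j(r_j\ne1)$. The second is the restriction of $\nu_j$ to $\{r_j=1\}$, placed on the diagonal. Thus $\Pi_j$ is a probability measure.

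Draw $(y_j^-,y_j^+)\sim\Pi_j$ independently, and set
$$I_j=[\,p_jr_j(y_j^-),\ p_jr_j(y_j^+)\,]\ni p_j .$$
For $z\in I_j$, let $\lambda_j(z)$ be the unique distribution on $\{y_j^-,y_j^+\}$ under which $p_jr_j$ has mean $z$. It is affine in $z$, and it is a point mass when $z$ is an endpoint of $I_j$.

Off the diagonal, $\lambda_j(p_j)$ gives $y^+$ the weight $(1-r_j(y^-))/(r_j(y^+)-r_j(y^-))$. Integrating this contribution against $\Pi_j$ yields the restriction of $\nu_j$ to $\{r_j>1\}$. Likewise, $y^-$ yields the restriction to $\{r_j<1\}$, and the diagonal yields the rest. Therefore
$$\mathbb E[\lambda_j(p_j)]=\nu_j.\tag{5}$$

*Pivotal rounding.* Condition on the pairs and start from $z_j=p_j$. Call $j$ *open* if $z_j$ lies in the interior of $I_j$. We maintain the invariant that, after round $n$, at most one index $j\le n$ is open.

In round $n\ge2$, do nothing unless both $n$ and some $i<n$ are open. In that case, the set of $t$ with $(z_i+t,z_n-t)\in I_i\times I_n$ is an interval $[t_-,t_+]$ with $t_-<0<t_+$. Choose $t\in\{t_-,t_+\}$ at random with mean zero, and move to $(z_i+t,z_n-t)$. At least one of the two indices closes, so the invariant persists. Closed indices never move again.

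Given the pairs, each $z_j$ is a bounded martingale. Let $Z_j$ be its limit inferior. This is almost surely its limit, and it has conditional mean $p_j$. At most one $Z_j$ is interior to $I_j$, since two such indices $i<j$ would both have been open after round $j$.

Every round preserves $\sum_jz_j$, so Fatou's lemma gives $\sum_jZ_j\le\sum_jp_j$. The two sides have equal expectations. Hence
$$\sum_jZ_j=\sum_jp_j\quad\text{almost surely}.\tag{6}$$
Set $k_j(\cdot\mid U)=\lambda_j(Z_j)$. Since $\lambda_j$ is affine, Eq. (5) gives (B1). Also $p_jR_j=Z_j$, and at most one $k_j(\cdot\mid U)$ is not a point mass.

**Step 3: Conclusion.** Adding Eqs. (4) and (6) gives (B2). It remains to check that the construction is Borel in $(x,a,u)$.

The map $(x,a)\mapsto p_{x,a}$ is Borel, and the set $\{p_{x,a}>0\}$ has countable $x$-sections. By the Lusin–Novikov theorem, the atoms have a Borel enumeration. Quantile functions of kernels are jointly Borel, and the pairs can be drawn as Borel functions of $x$ and a uniform variable. Every other operation above is an explicit formula, an integral against a kernel, or a countable limit. ∎

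### A.4 Proof of Theorem 1

Apply Lemma 2 to the kernel of Lemma 3.

**Part (i).** At a non-atom, $k_a(\cdot\mid u)$ is the point mass at $f_a(u)$. Thus $\kappa_a=k_a$, and $P\kappa_a=\nu_a$ by (B1).

**Part (ii).** Let $E_a$ be the set of $u$ for which $k_a(\cdot\mid u)$ is not a point mass, and let $\varepsilon_a$ be its Lebesgue measure. These sets are disjoint, so $\sum_a\varepsilon_a\le1$. Outside $E_a$ we have $\kappa_a=k_a$. By (B1),
$$\mathrm{TV}(P\kappa_a,\nu_a)\le\int_{E_a}\mathrm{TV}\big(\kappa_a(\cdot\mid u),k_a(\cdot\mid u)\big)\,du .$$

It suffices to bound the integrand by $\delta(\Lambda_a)$. This is a known inequality for the Hilbert metric (see Cohen and Fausti, 2023), and we include its short proof. The cases $\Lambda_a\in\{1,\infty\}$ are immediate. Otherwise, let $0<m<M$ be the essential bounds of $r_a$. By (B1), for almost every $u$, these bounds also hold $k_a(\cdot\mid u)$-almost surely. Write $R=R_a(u)$. Bounding the convex function $r\mapsto(r-R)_+$ by its chord on $[m,M]$ gives
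$$\mathrm{TV}(\kappa_a,k_a)=\frac{\int(r_a-R)_+\,dk_a}{R}\le\frac{(R-m)(M-R)}{(M-m)R}\le\frac{M+m-2\sqrt{Mm}}{M-m}=\delta(M/m).$$
The last inequality uses $R+Mm/R\ge2\sqrt{Mm}$.

**Part (iii).** Let $a_j\to a$. Now $\ell$ is continuous, so each $\theta_n$ is continuous on $\mathcal A$. Almost surely, no $\zeta_n+\theta_n(a)$ lies in $\frac12\mathbb Z$. On this event each $B_n$ is constant near $a$, and hence $V_{a_j}\to V_a$.

The monotone functions $G_{a_j}$ converge to $G_a$ at its continuity points. Therefore $W_j=G_{a_j}(V_{a_j})$ converges almost surely to $W=G_a(V_a)$. The distributions of $W_j$ also converge in total variation. For bounded Borel $g$ and continuous $\tilde g$ on $[0,1]$, these two facts imply
$$\limsup_j\mathbb E|g(W_j)-g(W)|\le2\,\mathbb E|g(W)-\tilde g(W)| .$$
The right side can be made arbitrarily small. By truncation, $g(W_j)\to g(W)$ in probability for every real Borel $g$. In particular, $Y(a_j)\to Y(a)$ and $r_a(Y(a_j))\to R_a$ in probability.

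Next, for $L>0$,
$$\int_{\{r_a\le L\}}|r_{a_j}-r_a|\,d\nu_{a_j}\le2\,\mathrm{TV}(\mu_{a_j},\mu_a)+2L\,\mathrm{TV}(\nu_{a_j},\nu_a)\to0,$$
while $\nu_{a_j}(r_a>L)\to\nu_a(r_a>L)\le1/L$. Since $Y(a_j)\sim\nu_{a_j}$, it follows that $R_{a_j}-r_a(Y(a_j))\to0$ in probability. Thus $R_{a_j}\to R_a$ in probability. These variables are nonnegative with mean 1, so Scheffé's lemma gives $\mathrm{TV}(P_{a_j},P_a)\to0$. ∎

**Remark (invertible outcome maps).** Suppose that the treatment is continuous and that no $\nu_{x,a}$ has atoms. Step 1 of Appendix A.3 also works when $2\zeta_n$ is the $n$-th binary digit of $U$: Eq. (3) holds for every value of $\zeta_n$, and the bits $B_n(a)$ remain fair and independent. The map $(\zeta_n)_n\mapsto(B_n(a))_n$ is then a bijection, and $G_a$ is strictly increasing. So each $f_{x,a}$ is injective outside a null set. The relabeling $(f^*_{x,a})^{-1}\circ f_{x,a}$ carries $P_{x,a}$ and $P_x$ to the latent distributions of Stages 1 and 2. In this sense, one member of $\mathcal M$ coincides with the two-stage model at every $(x,a)$. We do not claim part (iii) for this variant.

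### A.5 Proof of Theorem 2

**Part (i).** Put $q=1/(1+\sqrt\Lambda)$, $c=(\Lambda-1)q=\sqrt\Lambda-1$ and $\beta=1/(2K\Lambda)$. For $a\ge1$, let
$$p_a=\beta\Big(1+\frac cK\Big),\qquad \mu_a(\{1\})=\frac{\Lambda q}{K+c}=\frac{q+c}{K+c},$$
so that $p_a\mu_a(\{1\})=\Lambda\beta q/K$. Treatment 0 has the remaining probability $p_0$ and outcome 0. Define $\mathcal M$ by
$$\beta P\le p_aP_a\le\Lambda\beta P\quad(a\ge1),\qquad p_0\,\mathrm{TV}(P,P_0)\le\beta c/K .$$
Kernels preserve each constraint. Setting $\mathcal D_a$ to 0 when the constraint at $a$ holds, and to $\infty$ otherwise, gives a transformation-invariant GTSM. It has $\Lambda_a\le\Lambda$ for $a\ge1$.

Write $e_a=p_a\,dP_a/dP$ and $N=(p_0-e_0)_+$. Then $\sum_{a\ge0}e_a=1$, and the constraints read
$$\beta\le e_a\le\Lambda\beta\quad(a\ge1),\qquad \mathbb EN\le\beta c/K.$$
Abbreviate $\kappa_a=\kappa_a(\{1\}\mid U)$. For $a\ge1$ we have $\mathbb E[e_a\kappa_a]=\Lambda\beta q/K$ and $\mathbb E[\kappa_a]=\mathbb E[Y(a)]$.

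*Pointwise bounds.* Since $e_a\le\Lambda\beta$, we have $\mathbb E[Y(a)]\ge q/K$. For equality, take $U\sim\mathrm{Bernoulli}(q/K)$, $Y(a)=U$ and
$$e_a=\beta+(\Lambda-1)\beta U,\qquad e_0=p_0+p_a-e_a,\qquad e_b=p_b\quad(b\ne0,a).$$
Let all other outcomes be independent of $U$. Every $e_b$ with $b\ge1$ lies in $[\beta,\Lambda\beta]$, so $e_0\ge\frac12$. Also $\mathbb EN\le\mathbb E[e_a-\beta]=\beta c/K$. This distribution lies in $\mathcal M$, and hence $Q^-_{\mathcal M}(a)=q/K$.

*Joint bound.* Take any $\mathbb P\in\mathcal M$, and put $z_a=e_a-\beta\ge0$ for $a\ge1$. Then $\sum_az_a=\beta c+p_0-e_0\le\beta c+N$, which implies $\sum_a(z_a-\beta c)_+\le N$. Since $e_a\le\beta\sqrt\Lambda+(z_a-\beta c)_+$ and $0\le\kappa_a\le1$,
$$\Lambda\beta q=\sum_{a=1}^K\mathbb E[e_a\kappa_a]\le\beta\sqrt\Lambda\sum_{a=1}^K\mathbb E[Y(a)]+\frac{\beta c}K .$$
Thus $\sum_a\mathbb E[Y(a)]\ge\sqrt\Lambda\,q-1/K$. Subtracting $\sum_aQ^-_{\mathcal M}(a)=q$ proves the claim, because $(\sqrt\Lambda-1)q=\delta(\Lambda)$.

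**Part (ii).** Let $a_0$ be an atom of mass $p\in(0,1)$. Take $\mu_a=\mathrm{Bernoulli}(\alpha)$ for all $a$, and put $c=1/(\alpha+\Gamma(1-\alpha))$. Choose $\alpha>0$ so small that
$$\big(p+(1-p)\alpha\big)\big(p+(1-p)c\big)<p.\tag{7}$$
This is possible because the left side tends to $p\,(p+(1-p)/\Gamma)<p$ as $\alpha\to0$.

*Pointwise bounds.* For $\mathbb P\in\mathcal M$, set $m_a=\alpha^{-1}\int\kappa_a\,dP_{\neg a}$. Then $\mathbb E[Y(a)]=\alpha(p_a+(1-p_a)m_a)$. Since $\int\kappa_a\,dP_a=\alpha$, the essential infimum of $dP_{\neg a}/dP_a$ is at most $m_a$. Rosenbaum's constraint therefore gives
$$P_{\neg a}\le\Gamma m_aP_a.\tag{8}$$
Integrating $1-\kappa_a$ yields $1-\alpha m_a\le\Gamma m_a(1-\alpha)$, that is, $m_a\ge c$.

For any one $a$, equality is attained as follows. Take $U$ binary, $Y(a)=U$, $P_a=\mathrm{Bernoulli}(\alpha)$ and $P_b=\mathrm{Bernoulli}(\alpha c)$ for $b\ne a$. Let all other outcomes be independent of $U$. Every distribution in the constraints is Bernoulli with parameter in $[\alpha c,\alpha]$, and the endpoints of this interval have odds ratio $\Gamma$. Hence $Q^-_{\mathcal M}(a)=\alpha(p_a+(1-p_a)c)$.

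*Joint bound.* Since $\Gamma m_a\ge\Gamma c\ge1$, Eq. (8) implies $P\le\Gamma m_aP_a$. Consequently,
$$pP_{a_0}=P-\int_{a\ne a_0}P_a\,\pi(da)\le\Big(1-\int_{a\ne a_0}\frac{\pi(da)}{\Gamma m_a}\Big)P .$$
Integrating $\kappa_{a_0}$ and dividing by $\alpha$ gives
$$p\le\Big(1-\int_{a\ne a_0}\frac{\pi(da)}{\Gamma m_a}\Big)\big(p+(1-p)m_{a_0}\big).\tag{9}$$

Suppose the claim fails. Then $\int(1-p_a)(m_a-c)\,\pi(da)\to0$ along some sequence in $\mathcal M$. Along a subsequence, $m_a\to c$ for $\pi$-almost every $a$, including $a_0$. We pass to the limit in Eq. (9) by bounded convergence and use $1/(\Gamma c)\ge1-\alpha$. This gives $p\le(p+(1-p)\alpha)(p+(1-p)c)$, contradicting Eq. (7). ∎

### A.6 Proof of Proposition 1

**Construction.** For $a\in H$, write $\nu_a=p_a\mu_a+(1-p_a)\mu_a'$, so that $\Delta(\mu'_a,\mu_a)\le\Gamma$. Let $\tilde\nu_a=s\mu_a+(1-s)\mu'_a$. Then $\mathrm{TV}(\tilde\nu_a,\nu_a)\le s-p_a$.

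Take $U=(U_a)_{a\in H}$ with distribution $P=\bigotimes_{a\in H}\tilde\nu_a$. Obtain $P_a$ and $P'_a$ by replacing factor $a$ with $\mu_a$ and $\mu'_a$, respectively. Then $P=sP_a+(1-s)P'_a$ and $\Delta(P'_a,P_a)\le\Gamma$.

Let $\bar P$ and $\bar P'$ be the mixtures of the $P_a$ and of the $P'_a$ with weights $p_a/s$. For $b\notin H$, set $P_b=\bar P'$. Then $\int P_a\,\pi(da)=s\bar P+(1-s)\bar P'=P$. Set $Y(a)=U_a$ for $a\in H$, and draw all other outcomes from their observed distributions independently of $U$. At other covariate values, use no confounding. This defines a full distribution with $\mathbb P(Y(a)\mid x)=\tilde\nu_a$ for $a\in H$.

**Constraints.** We first show that $\Delta(\bar P',\bar P)\le\Gamma$. For the MSM and $f$-sensitivity models, this holds because $\{\Delta\le\Gamma\}$ is a convex set of pairs.

For Rosenbaum's model, put $g_a=s\,dP_a/dP$, so that $1-g_a=(1-s)\,dP'_a/dP$. The condition $\Delta(P'_a,P_a)\le\Gamma$ is equivalent to
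$$\operatorname{ess\,sup}g_a\le\varphi(\operatorname{ess\,inf}g_a),\qquad\varphi(t)=\frac{\Gamma t}{1-t+\Gamma t}.$$
Since $\varphi$ is increasing and concave, this inequality passes to convex combinations of the $g_a$, and in particular to $s\,d\bar P/dP$.

Finally, for any distributions $L,L'$ and $t\in[0,1]$,
$$\Delta(tL'+(1-t)L,\,L)\le\Delta(L',L).$$
To see this, apply the kernel that keeps its input with probability $t$ and otherwise redraws from $L$. For $a\in H$, the distribution $P_{\neg a}$ is a mixture of $P'_a$ and $P_a$, because $p_a\le s$. For $b\notin H$, the distribution $P_{\neg b}$ is a mixture of $\bar P$ and $P_b=\bar P'$, because $p_b\le1-s$. Together with the symmetry of $\Delta$, this verifies every constraint. ∎

## B Query averages and differences

**Proof of Corollary 2.** Lemma 1 gives $S^-\le Q(\cdot,\cdot,\mathbb P)\le S^+$, so $\Psi\le\Psi^+$ on $\mathcal M$.

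For the converse, we use the following selection theorem (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). Consider a Borel function on a Borel subset of a product of standard Borel spaces. Its supremum over sections is universally measurable. For each $\eta>0$, there is a universally measurable selection that is within $\eta$ of this supremum wherever the supremum is finite.

Take a Hahn decomposition of $w$. Apply the theorem to $\mathcal F$ on the positive set and to $-\mathcal F$ on the negative set, with sections $\mathcal S_{x,a}$. The selection agrees with a Borel map outside a Borel $|w|$-null set. On that null set we replace it with $\mu_{x,a}$, which is allowed by Lemma 1. This gives a Stage 2 family $\nu$ with
$$\int\mathcal F(\nu_{x,a})\,dw\ge\Psi^+-\eta\,|w|(\mathcal X\times\mathcal A).$$

Let $\mathbb P$ be given by Theorem 1. For a continuous treatment, $\Psi(\mathbb P)$ equals the left side. Under the assumptions of part (ii), it differs from the left side by at most
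$$\int\sum_{a:\,p_{x,a}>0}|w_x(\{a\})|\,\varepsilon_{x,a}\,\delta(\Lambda)\ \omega(dx)\le\delta(\Lambda)\int\sup_{a:\,p_{x,a}>0}|w_x(\{a\})|\ \omega(dx).$$
Letting $\eta\to0$ completes the proof. ∎

## C Discussion on limitations and future work

**Limitations:** For treatments with atoms, we determine the optimal worst-case error, not the exact joint identified set of each model. In particular, we do not compute the sharp bounds on a binary treatment effect that Jin et al. (2022) asked for. Our results concern the distributions $\mathbb P(Y(a)\mid x)$ and do not address cross-world joint distributions. They hold at the population level and do not account for estimation or optimization error.

**Future work:** Theorem 1(iii) shows that continuity of the hidden mechanisms in the dose does not exclude any continuous Stage 2 family. It remains open how much a prescribed modulus of continuity narrows the identified set under a general GTSM.
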